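\documentclass{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbf{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Aiming with one potential:\\ a short proof of fast convergence of SGD on a ball}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liu, Drusvyatskiy, Belkin, Davis, and Ma introduced local conditions under which the
stochastic gradient method, applied to an interpolation problem with a large stepsize, stays
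near its initialization and converges as fast as gradient descent. We give a short proof of
their main theorem: both conclusions follow from one application of the maximal inequality
to one explicit supermartingale. The convergence guarantee is recovered in full, with a smaller
failure probability and simultaneously for all iterations. The bound on the escape probability
is recovered with the numerical constant $5$ replaced by $3+2\sqrt2\approx 5.83$. A separate
example shows that this change is necessary: the bound is false with the constant $5$, and
$3+2\sqrt2$ is the best possible.
\end{abstract}

\section{Introduction}
Overparametrized models can fit their training data exactly. The noise in a sampled gradient
then vanishes at the solutions, and the stochastic gradient method (SGD) can converge linearly
with a constant stepsize. For nonconvex losses, the standard analysis under the
Polyak-{\L}ojasiewicz (P{\L}) inequality uses a stepsize that shrinks with the condition number
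\cite{BBM}. Liu, Drusvyatskiy, Belkin, Davis, and Ma \cite{LDBDM} removed this restriction for
losses whose negative gradient aims towards the nearest minimizer.

Their main result \cite[Theorem 2.5]{LDBDM} assumes regularity only on a ball around the
initial point, as is natural for wide neural networks. Two questions then become entangled.
The iterates make progress only while they are in the ball, and they stay in the ball only
because they make progress. This note treats the two questions together.

\begin{quote}
We exhibit a potential in which progress towards the solution set exactly cancels the drift
out of the ball. It reduces the analysis of SGD to a one-step estimate and a maximal
inequality, and it gives the optimal constant in the escape bound.
\end{quote}

\subsection{Outline of main results.}
Let $S$ be the set of minimizers, put $D(w)=\dist(w,S)$, and let $v$ be a minimizer nearest to
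the initial point $w_0$. Under the hypotheses of \cite{LDBDM}, an SGD step from a point of
$B_r(v)$ contracts $D^2$ by a factor $1-\mu$ in expectation, where $\mu$ is the rate defined in
Section~\ref{sec:main}. The same step may raise $\|w-v\|^2$, but by at most $\mu D(2r-D)$ in
expectation. The key observation is that the contraction lowers $4rD-D^2$ by at least this
amount. Therefore the potential
\begin{equation}\label{eqn:potential}
\Phi(w)\triangleq\|w-v\|^2+4rD(w)-D^2(w)
\end{equation}
does not increase in expectation. It starts at $4rD(w_0)$ and is at least $r^2$ outside
$B_r(v)$, so escape is unlikely when $D(w_0)$ is small compared to $r$.

\begin{theorem}[Informal]
Under the hypotheses of \cite[Theorem 2.5]{LDBDM}, which include $D(w_0)\le\delta_1r$, the
estimates $D^2(w_t)\le \delta_2^{-1}e^{-\mu t}D^2(w_0)$ hold for all $t$ with probability at
least $1-4\delta_1-\delta_2$. The probability that the iterates ever leave $B_r(w_0)$ is at most
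$4\delta_1/(1-\delta_1)^2$.
\end{theorem}

The escape bound stated in \cite{LDBDM} is $5\delta_1$ for all $\delta_1\in(0,\frac13)$. Ours is
at least as strong when $\delta_1\le 1-2/\sqrt5\approx0.1056$, and it implies the bound
$(3+2\sqrt2)\delta_1$ on the whole range. We do not obtain the constant $5$ on the whole range,
and no proof can.

\begin{theorem}[Informal]
For every $\delta_1\in(3-2\sqrt2,\frac13)$, for instance $\delta_1=0.18$, there is a noiseless
problem satisfying the same hypotheses whose iterates leave $B_r(w_0)$.
\end{theorem}

\subsection{Comparison to existing work.}
The only earlier argument for the theorem that we know of is the original one
\cite[Section A.5]{LDBDM}. It begins with one-step estimates for $D^2$ and $\|\cdot-v\|^2$,
which we borrow and reprove as \eqref{eqn:contract} and \eqref{eqn:drift}. It then multiplies
both by indicators of non-escape, unrolls the first recursion, inserts the result into the
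second through Jensen's inequality, and sums a geometric series. Two separate Markov estimates,
both conditioned on non-escape, finish the argument. The potential \eqref{eqn:potential}
replaces everything after the one-step estimates by a few lines.

The new argument also closes a gap. In \cite{LDBDM}, the probability of escape by time $t$ is
bounded by the probability that $\|w_t-v\|>(1+\delta_1)r$. However, leaving $B_r(w_0)$ only
forces a distance larger than $(1-\delta_1)r$ from $v$, and only at the time of exit.
Table~\ref{tab:compare} compares the resulting guarantees.

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Failure event & Stated in \cite{LDBDM} & This note\\ \hline
Linear rate fails & $5\delta_1+\delta_2$ & $4\delta_1+\delta_2$\\ \hline
Escape from $B_r(w_0)$, for $\delta_1\le1-2/\sqrt5$ & $5\delta_1$ &
$4\delta_1/(1-\delta_1)^2\le5\delta_1$\\ \hline
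Escape from $B_r(w_0)$, for all $\delta_1<1/3$ & $5\delta_1$ (false) &
$(3+2\sqrt2)\delta_1$ (optimal constant)\\ \hline
Escape from $B_r(v)$, for all $\delta_1<1/3$ & not stated & $4\delta_1$\\ \hline
\end{tabular}
\caption{Upper bounds on failure probabilities under identical hypotheses.}
\label{tab:compare}
\end{table}

The closest precedent for our method is due to Oymak and Soltanolkotabi \cite{OS}. They confine
SGD for nonlinear least squares with a supermartingale that combines the norm of the residual
and the average distance to many points near $w_0$. The idea of paying for displacement with an
unsquared measure of error is already present there, although their stepsize depends on the
conditioning of the Jacobian. Bounding exit probabilities by a local Lyapunov function and
Ville's inequality \cite{Ville} is classical \cite{Kushner}; Ko and Li \cite{KL} apply this
method to SGD near non-isolated minima. Localizing a supermartingale by truncation is also
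standard. Our contribution is the choice \eqref{eqn:potential} and the matching example.

Several related papers work under different hypotheses. An and Lu \cite{AL} bound the length of
the trajectory under a local {\L}ojasiewicz condition. Kassing and Kruse \cite{KK} obtain
optimal asymptotic rates for $C^2$ losses in a sufficiently small neighborhood of a minimizer.
Galli, Parletta, and Paudice \cite{GPP} improve the dependence on the failure probability under
global convexity or a global P{\L} inequality.

\section{Main results}\label{sec:main}
The objective is $\cL(w)=\EE_{z\sim\cP}\,\ell(w,z)$, where each loss $\ell(\cdot,z)$ is
differentiable on $\R^d$. Starting from a fixed point $w_0$, SGD draws independent samples
$z_t\sim\cP$ and sets
\[
w_{t+1}=w_t-\eta\nabla\ell(w_t,z_t).
\]
As above, $S$ is the set of minimizers of $\cL$ and $D(w)=\dist(w,S)$. Balls are closed. The
following two assumptions, relative to a set $\cW\subset\R^d$ and constants
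$\alpha,\beta,\theta>0$ and $\rho$, are those of \cite{LDBDM}.

\begin{assumption}[Running assumptions]\label{ass:run}\leavevmode
\begin{enumerate}
\item \textbf{(Interpolation)} We have $\ell\ge0$, $S\ne\emptyset$, and $\cL=0$ on $S$.
\item \textbf{(Smoothness)} Almost surely, $\nabla\ell(\cdot,z)$ is $\beta$-Lipschitz on $\cW$.
\item \textbf{(Quadratic growth)} Every $w\in\cW$ satisfies $\cL(w)\ge\frac\alpha2D^2(w)$.
\item \textbf{(Aiming)} Every $w\in\cW$ has a nearest point $\bar w$ in $S$ with
$\langle\nabla\cL(w),w-\bar w\rangle\ge\theta\cL(w)$.
\end{enumerate}
\end{assumption}

\begin{assumption}[Uniform aiming]\label{ass:unif}
All $w\in\cW$ and $u\in\cW\cap S$ satisfy
$\langle\nabla\cL(w),w-u\rangle\ge\theta\cL(w)-\rho D(w)$.
\end{assumption}

Given a radius $r>0$, the conditions on the parameters and the resulting rate are
\begin{equation}\label{eqn:params}
0<\eta<\frac\theta\beta,\qquad \rho\le(\theta-\beta\eta)\alpha r,\qquad
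\mu\triangleq\alpha\eta(\theta-\beta\eta).
\end{equation}

\subsection{SGD under regularity on a ball}
The assumptions enter through a single lemma.

\begin{lemma}[One-step estimates]\label{lem:step}
Let $v\in S$, let Assumptions~\ref{ass:run} and \ref{ass:unif} hold on a set
$\cW\supset B_{2r}(v)$, and assume \eqref{eqn:params}. Define $\Phi$ by \eqref{eqn:potential}.
For any $w\in B_r(v)$, the point $w^+=w-\eta\nabla\ell(w,z)$ with $z\sim\cP$ satisfies
\begin{align}
\EE\,D^2(w^+)&\le(1-\mu)D^2(w),\label{eqn:contract}\\
\EE\,\Phi(w^+)&\le\Phi(w).\label{eqn:super}
\end{align}
\end{lemma}

Adding the two estimates with suitable weights gives the main theorem.

\begin{theorem}[Convergence on a ball]\label{thm:ball}
Let Assumptions~\ref{ass:run} and \ref{ass:unif} hold on $\cW=B_{3r}(w_0)$, and assume
\eqref{eqn:params}. Let $\delta_1\in(0,\frac13)$ and $\delta_2\in(0,1)$, suppose
$D(w_0)\le\delta_1r$, and let $v$ be a point of $S$ nearest to $w_0$. Then for each
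$R\in(0,r]$, the event
\begin{equation}\label{eqn:good}
\|w_t-v\|<R\quad\text{and}\quad D^2(w_t)\le\delta_2^{-1}e^{-\mu t}D^2(w_0)
\qquad\text{for all }t\ge0
\end{equation}
has probability at least $1-4\delta_1r^2/R^2-\delta_2$. In particular:
\begin{enumerate}
\item[(a)] With probability at least $1-4\delta_1-\delta_2$, we have
$D^2(w_t)\le\varepsilon D^2(w_0)$ whenever $\varepsilon>0$ and
\[
t\ge\frac1{\alpha\eta(\theta-\beta\eta)}\log\left(\frac1{\varepsilon\delta_2}\right).
\]
\item[(b)] The probability that some iterate leaves $B_r(w_0)$ is at most
$4\delta_1/(1-\delta_1)^2$. This probability is therefore always at most
$(3+2\sqrt2)\delta_1$, and it is at most $5\delta_1$ if $\delta_1\le1-2/\sqrt5$.
\end{enumerate}
\end{theorem}

The complete proofs are in Section~\ref{sec:proofs}.

\subsection{Optimality of the constant}
The bound $4\delta_1/(1-\delta_1)^2$ is less than one exactly when $\delta_1<3-2\sqrt2$. Beyond
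this threshold, escape can be certain.

\begin{theorem}[Escape from the ball]\label{thm:bad}
For each $\delta_1\in(3-2\sqrt2,\frac13)$ there is a noiseless problem $\ell(\cdot,z)=\cL$ on
$\R^3$ that satisfies Assumptions~\ref{ass:run} and \ref{ass:unif} on all of $\R^3$, a stepsize
satisfying \eqref{eqn:params} with $r=1$, and a point $w_0$ with $D(w_0)=\delta_1$, such that the
iterates leave $B_1(w_0)$.
\end{theorem}

Given $c<3+2\sqrt2=(3-2\sqrt2)^{-1}$, we may choose such a $\delta_1$ with $c\delta_1<1$. Hence
the escape bound $c\delta_1$ cannot hold for all $\delta_1\in(0,\frac13)$. In particular, the
bound $5\delta_1$ fails for $3-2\sqrt2<\delta_1<\frac15$. We do not decide whether it holds for
individual values of $\delta_1$ in the interval $(1-2/\sqrt5,\,3-2\sqrt2]$. The example is
constructed in Section~\ref{sec:bad} and plays no role in the proof of Theorem~\ref{thm:ball}.

\section{Conclusion}
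Under the aiming conditions, one supermartingale accounts for both the confinement and the fast
convergence of SGD. It also identifies the critical initial distance $(3-2\sqrt2)r$: below it the
iterates stay in $B_r(w_0)$ with positive probability, and above it they need not. The corrected
constant does not affect the application to wide neural networks in
\cite[Corollary 3.4]{LDBDM}, where the radius is specified only up to a constant factor.

\appendix
\section{Missing proofs}\label{sec:proofs}

\subsection{Proof of Lemma~\ref{lem:step}}
Write $g=\nabla\ell(w,z)$, $D=D(w)$, and $D_+=D(w^+)$. By interpolation, $v$ almost surely
minimizes $\ell(\cdot,z)$, so $\|\nabla\ell(\cdot,z)\|\le\beta\|\cdot-v\|$ on $B_{2r}(v)$. It
follows that $\EE g=\nabla\cL(w)$, by dominated convergence, and that $w-g/\beta\in B_{2r}(v)$.
Smoothness on this ball gives
$0\le\ell(w-g/\beta,z)\le\ell(w,z)-\|g\|^2/(2\beta)$, whence $\EE\|g\|^2\le2\beta\cL(w)$.
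Quadratic growth gives $2\eta(\theta-\beta\eta)\cL(w)\ge\mu D^2$. Expanding the square, we
obtain for every $u\in\R^d$
\[
\EE\|w^+-u\|^2-\|w-u\|^2\le-\mu D^2+2\eta\big(\theta\cL(w)-\langle\nabla\cL(w),w-u\rangle\big).
\]
For $u=\bar w$, aiming yields \eqref{eqn:contract}. For $u=v$, uniform aiming and the inequality
$\eta\rho\le\mu r$ yield
\begin{equation}\label{eqn:drift}
\EE\|w^+-v\|^2-\|w-v\|^2\le\mu D(2r-D).
\end{equation}
If $D=0$, then $D_+=0$ almost surely by \eqref{eqn:contract}, and \eqref{eqn:drift} is
\eqref{eqn:super}. Otherwise $0<D\le r$. The elementary inequality $2D(D_+-D)\le D_+^2-D^2$ and
\eqref{eqn:contract} then give
\[
\EE\big[4r(D_+-D)-(D_+^2-D^2)\big]\le\Big(\frac{2r}D-1\Big)\EE\big[D_+^2-D^2\big]
\le-\mu D(2r-D).
\]
Adding this to \eqref{eqn:drift} proves \eqref{eqn:super}. \qed

\subsection{Proof of Theorem~\ref{thm:ball}}
We use Ville's inequality \cite{Ville}: a nonnegative supermartingale $(X_t)_{t\ge0}$ satisfies
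$\PP(X_t\ge1\text{ for some }t)\le\EE X_0$.

If $D(w_0)=0$, the iterates almost surely never move. Otherwise, define
\[
M_t=\frac{\Phi(w_t)}{R^2}+\delta_2\,e^{\mu t}\,\frac{D^2(w_t)}{D^2(w_0)}.
\]
Since $D\le\|\cdot-v\|$, we have $\Phi\ge4rD\ge0$ everywhere. If $M_t<1$, then $D(w_t)<r/4$, and
so $\|w_t-v\|^2\le\Phi(w_t)<R^2$. Thus $M_t<1$ implies both inequalities in \eqref{eqn:good} at
time $t$.

The process $\min\{M_t,1\}$ is a supermartingale. Indeed, if $M_t\ge1$, it cannot increase. If
$M_t<1$, then $w_t\in B_r(v)$, and Lemma~\ref{lem:step} applies because $B_{2r}(v)\subset\cW$.
Since $e^\mu(1-\mu)\le1$, the lemma gives $\EE[M_{t+1}\mid w_0,\dots,w_t]\le M_t$. Ville's
inequality now shows that \eqref{eqn:good} fails with probability at most
\[
M_0=\frac{4rD(w_0)}{R^2}+\delta_2\le\frac{4\delta_1r^2}{R^2}+\delta_2.
\]

For (a), take $R=r$. For (b), take $R=(1-\delta_1)r$, so that $B_R(v)\subset B_r(w_0)$, and let
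$\delta_2\downarrow0$. The increasing function $4/(1-\delta_1)^2$ equals $5$ at
$\delta_1=1-2/\sqrt5$ and equals $3+2\sqrt2$ at $\delta_1=3-2\sqrt2$. For larger $\delta_1$, the
bound $(3+2\sqrt2)\delta_1$ exceeds one and holds trivially. \qed

\section{A bad example}\label{sec:bad}
We prove Theorem~\ref{thm:bad}. The solution set is a segment. The trajectory starts behind one
endpoint, moves around it, and then spirals along the segment. We first draw the trajectory and
then build a loss whose gradient flow follows it. The second step uses a perturbation that
changes gradients while barely changing values, in the spirit of Nash's corrugations
\cite{Nash}.

Write $\delta=\delta_1$. The inequality $\delta>(\sqrt2-1)^2$ means that $\delta+2\sqrt\delta>1$,
so we may fix $a\in(0,\delta)$ and $b\in(0,2\sqrt\delta)$ with $a+b>1$. Identify $\R^3$ with
$\R\times\mathbf{C}$, and set
\[
S=[0,b]\times\{0\},\qquad D=\dist(\cdot,S),\qquad Q=\tfrac12D^2.
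\]
Let $\bar w$ denote the projection of $w$ onto the convex set $S$. The gradient
$\nabla Q(w)=w-\bar w$ is Lipschitz and satisfies
\begin{equation}\label{eqn:convex}
\langle\nabla Q(w),w-u\rangle\ge2Q(w)\qquad\forall w\in\R^3,\ u\in S.
\end{equation}

\paragraph{Step 1: the curve.}
Choose $0<s_0<s_1<s_2<\delta$ with $4(s_1-s_0)>b^2$ and $s_2>a$. On $I=[s_0,\delta]$, choose a
nonincreasing $C^\infty$ function $x$ with
\[
x(s_0)=b,\qquad (x^2)'>-4\ \text{ on }[s_0,s_1],\qquad x=0\ \text{ on }[s_1,s_2],\qquad
x(\delta)=-a.
\]
This is possible because $b^2<4(s_1-s_0)$: on $[s_0,s_1)$, take for $x^2$ a positive smooth
function with slope in $(-4,0)$ that starts at $b^2$ and equals $e^{-1/(s_1-s)}$ near $s_1$. The
functions $x_+=\max\{x,0\}$ and $x_-=\min\{x,0\}$ are smooth. Since $s_2>a$, the function
$y(s)=\sqrt{s^2-x_-^2(s)}$ is smooth and positive. Fix $N>1$ with $N^2>\max_I(x'^2+y'^2)$, and
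define
\[
\Gamma(s)=\big(x(s),\,y(s)e^{i\varphi(s)}\big),\qquad\text{where}\quad
\varphi'=\frac{\sqrt{N^2-x'^2-y'^2}}{y}.
\]
Then $\|\Gamma'\|=N$, the projection of $\Gamma(s)$ onto $S$ is $(x_+(s),0)$, and
$D(\Gamma(s))=s$. For $u=(c,0)\in S$, we have $\|\Gamma-u\|^2=s^2+x_+^2-2cx+c^2$.
Differentiating $Q(\Gamma(s))=s^2/2$ and this last identity gives
\begin{equation}\label{eqn:curve}
\langle\Gamma',\nabla Q(\Gamma)\rangle=s,\qquad
\langle\Gamma',\Gamma-u\rangle=s+\tfrac12(x_+^2)'-cx'>s-2.
\end{equation}
The gradient that we will prescribe at $w=\Gamma(s)$ is $p(s)=s\Gamma'(s)/N^2$. By
\eqref{eqn:curve}, it satisfies
\[
\langle p(s),w-\bar w\rangle=\frac2{N^2}Q(w),\qquad
\langle p(s),w-u\rangle>\frac2{N^2}\big(Q(w)-D(w)\big)\quad\forall u\in S.
\]
Since $I\times S$ is compact, we may fix $0<\rho<\theta<2/N^2$, both close to $2/N^2$, so that
the strict inequalities
\begin{equation}\label{eqn:strict}
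\langle q,w-\bar w\rangle>\theta Q(w),\qquad
\min_{u\in S}\,\langle q,w-u\rangle>\theta Q(w)-\rho D(w)
\end{equation}
hold for $(w,q)=(\Gamma(s),p(s))$ and all $s\in I$. Because $\theta<2$, the estimate
\eqref{eqn:convex} shows that they also hold for $q=\nabla Q(w)$ at every $w\notin S$.

\paragraph{Step 2: the loss.}
The vector $n(s)=p(s)-\nabla Q(\Gamma(s))$ depends smoothly on $s\in I$, and it is orthogonal to
$\Gamma'(s)$ by \eqref{eqn:curve}. Extend $n$ and $\Gamma$ smoothly to $\R$, and put
\[
f(w)=\big\langle n(D(w)),\,w-\Gamma(D(w))\big\rangle.
\]
Outside $S$, the function $D$ has a locally Lipschitz gradient, and hence so does $f$. On
$\Gamma(I)$ we have $f=0$ and $\nabla f=n-\langle n,\Gamma'\rangle\nabla D=n$. By continuity,
$q=\nabla Q(w)+\nabla f(w)$ satisfies \eqref{eqn:strict} for all $w$ in some compact
neighborhood $K$ of $\Gamma(I)$ that is disjoint from $S$. For fixed $w$, the set of vectors $q$
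satisfying \eqref{eqn:strict} is convex. Therefore \eqref{eqn:strict} holds for all
\[
q=\nabla Q(w)+\lambda\nabla f(w),\qquad w\in K,\quad\lambda\in[0,1],
\]
and by compactness it holds with a uniform positive margin.

Let $\chi\colon\R^3\to[0,1]$ be smooth, supported in the interior of $K$, and equal to one near
$\Gamma(I)$. For $\sigma>0$, define
\[
\cL=Q+\sigma\chi\tanh(f/\sigma).
\]
Outside $K$ we have $\cL=Q$. On $K$ we have $|\cL-Q|\le\sigma$ and
\[
\nabla\cL=\nabla Q+\lambda\nabla f+\sigma\tanh(f/\sigma)\nabla\chi,\qquad\text{where}\quad
\lambda=\chi\sech^2(f/\sigma)\in[0,1].
\]
Fix $\alpha\in(\rho/\theta,1)$. The uniform margin absorbs errors of order $\sigma$, and
$\min_KQ>0$. Hence for a sufficiently small $\sigma$, which we now fix, the inequality
$\cL\ge\alpha Q$, aiming, and uniform aiming all hold on $K$. Outside $K$ they follow from
$\cL=Q$ and \eqref{eqn:convex}. In particular, $\cL$ is nonnegative and vanishes exactly on $S$.
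The map $\nabla\cL-\nabla Q$ is locally Lipschitz and compactly supported, so $\nabla\cL$ is
$\beta$-Lipschitz for some $\beta>0$. Thus Assumptions~\ref{ass:run} and \ref{ass:unif} hold on
$\R^3$.

\paragraph{Step 3: the iterates.}
Let $w_0=\Gamma(\delta)$, so that $D(w_0)=\delta$. For $s\in I$ we have
$\nabla\cL(\Gamma(s))=p(s)=s\Gamma'(s)/N^2$. Consequently,
$w(\tau)=\Gamma(\delta e^{-\tau/N^2})$ solves $\dot w=-\nabla\cL(w)$ up to the time
$T=N^2\log(\delta/s_0)$, and
\[
\|w(T)-w_0\|\ge x(s_0)-x(\delta)=a+b>1.
\]
The iterates $w_{t+1}=w_t-\eta\nabla\cL(w_t)$ form the Euler scheme for this equation. Since
$\nabla\cL$ is Lipschitz, $w_{\lfloor T/\eta\rfloor}\to w(T)$ as $\eta\downarrow0$. For all
sufficiently small $\eta$, the iterates therefore leave $B_1(w_0)$. Finally, since
$\rho<\theta\alpha$, all sufficiently small $\eta$ satisfy \eqref{eqn:params} with $r=1$. \qed

\end{document}
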